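# Optimal pointwise rates for an adaptive nearest neighbor rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balsubramani, Dasgupta, Freund and Moran showed that a nearest neighbor rule with a query-dependent $k$ finds the Bayes label of a point, with probability $1-\delta$, from $O((\ln(1/a)+\ln(1/\delta))/a)$ samples, where $a$ is the "advantage" of the point. We give a single rule that improves both terms of this bound, with no further assumptions.

The term $\ln(1/a)$ drops to $\ln\ln(1/a)$, and we determine the minimax sample size, including its leading constant, uniformly in $\delta$. The cost of confidence is governed by a new quantity, the *total advantage*, which can exceed $a$ by a factor $\ln(1/a)$. For this quantity we prove a matching local lower bound at each distribution and query. At some queries the rule needs fewer samples than the best $k$-nearest neighbor classifier by an unbounded factor. The upper bounds rest on a maximal inequality for labels whose bias has the right sign only on average.

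## 1 Introduction

We study a classifier that reads the training labels in order of distance from the query and stops once one label has gathered enough evidence. The evidence can come from a single neighborhood with a clear majority. It can also be pooled from several nested neighborhoods, none of which is convincing alone.

The first of these mechanisms is the adaptive nearest neighbor rule (AKNN) of Balsubramani, Dasgupta, Freund and Moran [BDFM19]. They attach to each point $x$ of a metric space a local margin $a=\mathrm{adv}(x)$. Their main theorem says that AKNN returns the Bayes label at $x$ with probability $1-\delta$ once

$$n\ \ge\ \frac{C}{a}\max\Big(\ln\frac1a,\ \ln\frac1\delta\Big). \tag{1}$$

They give no lower bound. We show that each term in the maximum can be improved.

**The optimal rate in terms of the advantage.** As $a\to0$, the necessary and sufficient number of samples is

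$$\frac{2+o(1)}{a}\left(\sqrt{\ln\ln\frac1a+\ln\frac1\delta}+\sqrt{\ln\frac1\delta}\right)^2, \tag{2}$$

uniformly over $0<\delta\le1/4$ (Theorems 1 and 4). Our rule attains this without knowing $a$. The iterated logarithm is needed even for a random query. There are distributions in which nearly all points have advantage at least $a$, and yet $(2-\epsilon)\ln\ln(1/a)/a$ samples do essentially no better than a coin flip (Theorem 5).

**A larger advantage.** The advantage measures the best single ball around $x$. We define a total advantage $\mathrm{tadv}(x)\ge a$ that adds up the contributions of all scales, and show that the same rule satisfies a bound of the form (1) with $\mathrm{tadv}(x)$ in place of $a$ (Theorem 2). At high confidence, the resulting sample size $\ln(1/\delta)/\mathrm{tadv}(x)$ is optimal up to a universal constant, instance by instance, in the local sense of Theorem 6.

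### 1.1 Relation to other work in nonparametric estimation

Distribution-dependent bounds for $k$-nearest neighbor ($k$-NN) classification in metric spaces were developed in [CD14]. Local choices of $k$, weighted votes, and aggregation over $k$ have been analyzed under smoothness assumptions [S12, PS18, CBS20, ZL21]. To our knowledge, (1) is the best previous bound in terms of the advantage.

Iterated logarithms are familiar from the sequential testing of a sign [F64, R70, B14], and they have been used with nearest neighbors before. Armstrong [A15] tests a regression function at a point by maximizing a normalized $k$-NN statistic over $k$. He shows that a $\ln\ln n$ factor is necessary and sufficient for adaptation over Hölder classes, up to constants. Müller, Reeve, Cannings and Samworth [MRCS23] apply martingale tests to responses sorted by distance, for monotone regression functions. Thresholds of the same type appear in active learning [NS21]. Our first test is an instance of the mixture method [R70], written in the language of betting [WR20]. Our minimax lower bounds use the truncated second moment method [IS03], applied to a signal hidden at an unknown scale as in [A15].

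In [A15] and [MRCS23], the null hypothesis fixes the sign of the regression function at every point that enters the test, so the partial sums form a supermartingale. The advantage constrains only averages over balls, and the supermartingale property fails. We show that Ville's inequality survives with no loss, provided that the bettor never raises the stake. Dominating a process by a supermartingale is a known way to handle averaged hypotheses; see for example [CR24]. The particular supermartingale needed here appears to be new, as do the pooled test and the total advantage.

**Organization.** Section 2 fixes notation and Section 3 describes the rule. Sections 4 and 5 state the upper and lower bounds, which are proved in Appendix A. The maximal inequality is treated separately in Appendix B.

## 2 Setup

We follow the notation of [BDFM19]. The training set consists of $n$ independent draws from a distribution $P$ on $\mathcal X\times\{\pm1\}$, where $(\mathcal X,d)$ is a separable metric space. Write $\mu$ for the marginal on $\mathcal X$. The *bias* of a point is $\eta(x)=\mathbb E(Y\mid X=x)$, and that of a set of positive mass is $\eta(S)=\mathbb E(Y\mid X\in S)$. Where $\eta(x)\ne0$, the Bayes label is $g^*(x)=\mathrm{sign}\,\eta(x)$.

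Let $B(x,r)$ be the closed ball, with $B(x,\infty)=\mathcal X$, and put

$$r_p(x)=\inf\{r\ge0:\mu(B(x,r))\ge p\}.$$

Queries always lie in the support of $\mu$, and conditions on biases refer only to balls of positive mass. A classifier may answer "?", which counts as an error. Throughout, $0<\delta<1$ and

$$\ell=\ln(3/\delta).$$

## 3 The pooled nearest neighbor algorithm

The rule uses a probability density on $(0,1]$,

$$\pi(\theta)=\frac{1}{\theta\,\ln(e/\theta)\,\big(1+\ln\ln(e/\theta)\big)^2}.$$

It also uses the stakes $\theta_j=2^{-j-2}$ for $j\ge1$, and a cost for each finite nonempty set $I$ of positive integers,

$$c(I)=|I|\,\ln\frac{5\max I}{|I|}.$$

> **Given:** a training set and a confidence parameter $\delta$.
>
> **To predict at $x$:**
>
> 1. Sort the training points by distance from $x$, breaking ties uniformly at random. Let $Y_{(1)},\dots,Y_{(n)}$ be their labels, and let $S_k=Y_{(1)}+\dots+Y_{(k)}$.
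> 2. For $s=\pm1$, define
> $$W^s_k(\theta)=\prod_{i\le k}(1+s\theta Y_{(i)}),\qquad Z^s_j(k)=\max_{0\le i\le k}\Big(s\theta_jS_i-\tfrac32\theta_j^2\,i\Big).$$
> 3. Call $s$ *significant at $k$* if it passes either of two tests.
>    - *Single test:* $\int_0^1W_k^s(\theta)\pi(\theta)\,d\theta\ge e^{\ell}$.
>    - *Pooled test:* $\sum_{j\in I}Z_j^s(k)\ge2\ell+4c(I)$ for some $I$.
> 4. At the first $k$ where a label is significant, return that label. If there is no such $k$, or both labels are significant there, return "?".

Let $g_n$ denote this classifier. The single test compares $sS_k/k$ with a threshold, as AKNN does, but the threshold does not depend on $n$. In the pooled test, $Z_j^s$ records the strongest evidence seen so far for a bias of order $2^{-j}$.

The pooled test is a finite computation. Deleting an element from a set with $|I|\ge2$ lowers $4c(I)$ by more than $2$, while $Z_j^s(k)\le k2^{-j-2}$. So only indices $j\le\log_2k$ matter, and for given $|I|$ and $\max I$ the best set is found by sorting.

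## 4 Pointwise advantage and rates of convergence

Let $p,\gamma\in(0,1]$. As in [BDFM19], a point $x$ is *$(p,\gamma)$-salient* if $\eta(x)\neq0$ and, with $s=g^*(x)$,

$$s\,\eta(B(x,r))>0\ \text{ for all } r<r_p(x),\qquad s\,\eta(B(x,r_p(x)))\ge\gamma.$$

Let $p_x(\gamma)$ be the supremum of the $p$ for which this holds, or $0$ if there is none. This function is nonincreasing in $\gamma$. The *advantage* of [BDFM19] and our *total advantage* are

$$\mathrm{adv}(x)=\sup_\gamma\ \gamma^2p_x(\gamma),\qquad \mathrm{tadv}(x)=\int_0^12\gamma\,p_x(\gamma)\,d\gamma.$$

If $p_x$ is plotted against $\gamma^2$, the advantage is the area of the largest rectangle under the curve, and the total advantage is the whole area. Since $p_x(\gamma)\le\min(1,\mathrm{adv}(x)/\gamma^2)$, every point of positive advantage satisfies

$$\mathrm{adv}(x)\ \le\ \mathrm{tadv}(x)\ \le\ \mathrm{adv}(x)\Big(1+\ln\frac1{\mathrm{adv}(x)}\Big). \tag{3}$$

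### 4.1 Finite-sample bounds

**Theorem 1 (Pointwise convergence rate).** *If $x$ is $(p,\gamma)$-salient and*

$$n\ \ge\ \frac{2}{p\gamma^2}\Big(\sqrt{\ell+\ln\ln(7/\gamma)}+\sqrt\ell+2\Big)^2,$$

*then $g_n(x)=g^*(x)$ with probability at least $1-\delta$. In particular, this conclusion holds if $\mathrm{adv}(x)\ge a>0$ and*

$$n\ >\ \frac2a\Big(\sqrt{\ell+\ln\ln(7/a)}+\sqrt\ell+2\Big)^2.$$

The overhead in the first bound depends only on $\gamma$. If the advantage is attained at a ball of constant bias, then $O(\ell/\mathrm{adv}(x))$ samples suffice, however small the ball is.

**Theorem 2 (Pooled convergence rate).** *If some finite nonempty set $I$ of positive integers satisfies*

$$n\sum_{j\in I}4^{-j}p_x(2^{-j})\ >\ 72\,\big(\ell+c(I)\big), \tag{4}$$

*then $g_n(x)=g^*(x)$ with probability at least $1-\delta$. In particular, there is an absolute constant $C$ such that this conclusion holds whenever*

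$$n\ \ge\ \frac{C}{\mathrm{tadv}(x)}\Big(\ln\frac1{\mathrm{tadv}(x)}+\ell\Big).$$

### 4.2 A comparison with $k$-nearest neighbor

It is argued in [BDFM19] that AKNN keeps up with every choice of $k$, apart from logarithmic losses. Pooling can produce a logarithmic gain.

Fix $a\le1/8$. Let $\mu$ be uniform on $[0,1]$, and let $\eta(z)=1$ for $z\le a$ and $\eta(z)=\frac12\sqrt{a/z}$ for $z>a$. For $q\ge a$, the ball $[0,q]$ has bias $\sqrt{a/q}$. Thus $p_0(\gamma)=\min(1,a/\gamma^2)$, so $\mathrm{adv}(0)=a$ and the upper bound in (3) is attained.

**Proposition 3.** *In this example, for every $1\le k\le n$, the $k$-NN rule with tied votes decided by a fair coin errs at $0$ with probability at least $\frac18e^{-12na}$.*

Take $\delta=a$. The best $k$-NN rule then needs $\Omega(\ln(1/a)/a)$ samples, which is also the order of (1). By Theorem 2, our rule needs only $O(1/a)$.

## 5 Lower bounds

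The lower bounds in this section apply to all classifiers, including randomized ones.

### 5.1 The minimax sample size

Let $\mu$ be uniform on $[0,1]$. Let $n^*(a,\delta)$ be the least $n$ for which some classifier errs at $0$ with probability at most $\delta$ under every $\eta$ with $\mathrm{adv}(0)\ge a$. The classifier may depend on $a$, $\delta$ and $\mu$.

**Theorem 4 (Minimax optimality).** *As $a\to0$, $n^*(a,\delta)$ is given by (2), uniformly over $0<\delta\le1/4$.*

So Theorem 1, which holds in every separable metric space, is already sharp on an interval. The leading term is $2\ln\ln(1/a)/a$ for fixed $\delta$, and $8\ln(1/\delta)/a$ when $\ln(1/\delta)\gg\ln\ln(1/a)$.

A single hard query need not affect average performance. The next result shows that almost all queries can be hard at once. For a classifier $g$ and an independent query $X\sim\mu$, put

$$\mathrm{err}_a(g)=\Pr\big(g(X)\ne g^*(X)\text{ and }\mathrm{adv}(X)\ge a\big),$$

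where the probability is also over the training set.

**Theorem 5 (A threshold for random queries).** *Fix $0<\epsilon<1/2$. The following hold for all sufficiently small $a$.*

1. *For every $P$ and every $n\ge(2+\epsilon)\ln\ln(1/a)/a$, our rule with $\delta=\epsilon$ has $\mathrm{err}_a(g_n)\le\epsilon$.*
2. *There is a finite metric space with a marginal $\mu$ such that, for every $n\le(2-\epsilon)\ln\ln(1/a)/a$ and every classifier $g$, some $\eta$ has $\mu(\{\mathrm{adv}<a\})\le\epsilon$ and $\mathrm{err}_a(g)\ge\frac12-\epsilon$.*

### 5.2 Optimality at each instance

Fix any $P$ and any query $x$ with $\eta(x)\ne0$. Let $B=B(x,R)$ have $0<\mu(B)\le1/2$, and suppose that all the balls $B(x,r)$ with $r\le R$ have bias of sign $g^*(x)$. Let $t_B$ be the total advantage of $x$ computed using only masses $p\le\mu(B)$. Then $0<t_B\le\min(\mathrm{tadv}(x),1/2)$, and $t_B$ depends only on the restriction of $P$ to $B$.

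A lower bound at one instance must exclude the classifier that outputs $g^*(x)$ without looking at the data. We ask that the error at $x$ be at most $\delta$ under

- **(a)** every distribution obtained from $P$ by changing $\eta$ outside $B$, and
- **(b)** every distribution on $\mathcal X\times\{\pm1\}$ with $\mathrm{adv}(x)\ge1/4$.

Condition (a) says that the guarantee is local. Condition (b) says that the classifier handles very easy problems. Let $n_B(\delta)$ be the least sample size at which some classifier, possibly designed for $P$, meets both conditions.

**Theorem 6 (Instance optimality).** *There is an absolute constant $C'$ such that, for all such $P$, $x$ and $B$,*

$$\frac{1}{2t_B}\ln\frac1{4\delta}\ \le\ n_B(\delta)\ \le\ \frac{C'}{t_B}\ln\frac{3}{\delta\,t_B},$$

*and $g_n$ attains the upper bound. Hence $n_B(\delta)=\Theta(\ln(1/\delta)/t_B)$ whenever $\delta\le\min(t_B,1/8)$.*

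For larger $\delta$, we do not claim that the term $\ln(1/t_B)$ is optimal.

## Appendix A. Analysis and proofs

For the upper bounds, fix a query $x$ and assume by symmetry that $\eta(x)>0$. We first replace distances by probability masses. Given $(X,Y)\sim P$, let $D=d(x,X)$, let $V$ be an independent uniform variable on $[0,1]$, and set

$$U=\mu(\{z:d(x,z)<D\})+V\,\mu(\{z:d(x,z)=D\}).$$

Then $U$ is uniform on $[0,1]$. Almost surely, sorting the sample by $U$ is the same as sorting by distance with ties broken by $V$. Define

$$F(u)=\mathbb E[Y;\,U\le u],\qquad N(u)=|\{i:U_i\le u\}|.$$

For $u>0$ and $r=r_u(x)$, the value $F(u)$ is a convex combination of $\mathbb E[Y;D<r]$ and $\mathbb E[Y;D\le r]$. So if $x$ is $(p,\gamma)$-salient, then $q=\mu(B(x,r_p(x)))$ satisfies

$$q\ge p,\qquad F\ge0\text{ on }[0,q],\qquad F(q)\ge\gamma q. \tag{5}$$

### A.1 Large deviation bounds

The stakes halve at each step, so every finite set $A$ of indices satisfies

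$$\Big(\sum_{j\in A}\theta_j\Big)^2=\sum_{j\in A}\theta_j\Big(\theta_j+2\sum_{i\in A,\ i>j}\theta_i\Big)\le3\sum_{j\in A}\theta_j^2. \tag{6}$$

**Lemma 7.** *Suppose $F\ge0$ on $[0,q]$. With probability at least $1-2\delta/3$, the label $-1$ is not significant at any $k\le N(q)$.*

*Proof.* By the mixture statement in Theorem 10 (Appendix B), the label $-1$ passes the single test at some $k\le N(q)$ with probability at most $e^{-\ell}=\delta/3$.

The pooled statistics are nondecreasing in $k$, so it suffices to consider $Z_j=Z_j^{-1}(N(q))$. Fix $I$ and numbers $t_j\ge0$ for $j\in I$. Let $\tau_j$ be the first $i\ge0$ with $-\theta_jS_i-\frac32\theta_j^2i\ge t_j$, or $\infty$ if there is none. Put

$$\lambda_i=\sum_{j\in I}\theta_j\mathbf 1(\tau_j\ge i),\qquad w_i=\tanh\lambda_i.$$

The $w_i$ are nonincreasing, and $w_i$ is determined by the first $i-1$ labels. For $y=\pm1$,

$$1-w_iy=e^{-\lambda_iy}/\cosh\lambda_i\ge e^{-\lambda_iy-\lambda_i^2/2}.$$

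If $Z_j\ge t_j$ for all $j\in I$, then every $\tau_j$ is at most $N(q)$, and (6) gives

$$\sum_{i\le N(q)}\ln(1-w_iY_{(i)})\ \ge\ \sum_{j\in I}\Big(-\theta_jS_{\tau_j}-\tfrac32\theta_j^2\tau_j\Big)\ \ge\ \sum_{j\in I}t_j.$$

By Theorem 10,

$$\Pr(Z_j\ge t_j\text{ for all }j\in I)\le\prod_{j\in I}e^{-t_j}.$$

Now write $e^{z/2}=\int_{-\infty}^z\frac12e^{t/2}\,dt$. Since $Z_j\ge0$, Fubini's theorem yields

$$\mathbb E\exp\Big(\frac12\sum_{j\in I}Z_j\Big)\le\Big(\int_{\mathbb R}\tfrac12e^{t/2-\max(t,0)}\,dt\Big)^{|I|}=2^{|I|}.$$

By Markov's inequality, the set $I$ triggers the pooled test with probability at most $e^{-\ell}\,2^{|I|}e^{-2c(I)}$.

The number of sets with size $m$ and maximum $J$ is $\binom{J-1}{m-1}\le\frac mJ(eJ/m)^m$. Therefore

$$\sum_I2^{|I|}e^{-2c(I)}\le\sum_{m\ge1}\Big(\frac{2e}{25}\Big)^m\sum_{J\ge m}\Big(\frac mJ\Big)^{m+1}\le2\sum_{m\ge1}\Big(\frac{2e}{25}\Big)^m<1,$$

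where the inner sum was bounded by $1+\int_m^\infty(m/t)^{m+1}dt=2$. So the pooled test also contributes at most $\delta/3$. ∎

Next is a two-point inequality of the kind familiar from hypercontractivity.

**Lemma 8.** *For $0<\alpha<1$ and $0\le\gamma\le1$,*

$$\Big(\frac{(1+\gamma)^\alpha+(1-\gamma)^\alpha}{2}\Big)^{1/\alpha}\le\sqrt{1-(1-\alpha)\gamma^2}\le1-\frac{(1-\alpha)\gamma^2}2.$$

*Proof.* Raise the first two expressions to the power $\alpha$, and expand them as $1-\sum_{i\ge1}A_i\gamma^{2i}$ and $1-\sum_{i\ge1}B_i\gamma^{2i}$. The binomial series gives $A_1=B_1=\alpha(1-\alpha)/2$ and

$$\frac{A_{i+1}}{A_i}=\frac{2i-\alpha}{2i+2}\cdot\frac{2i+1-\alpha}{2i+1}\ \ge\ \frac{2i-\alpha}{2i+2}\,(1-\alpha)=\frac{B_{i+1}}{B_i}.$$

So $A_i\ge B_i>0$ for all $i$, which proves the first inequality. The second is $\sqrt{1-z}\le1-z/2$. ∎

For the lower bounds, let $P_\eta$ be the law of the whole training set under marginal $\mu$ and bias $\eta$. Let $\|\cdot\|$ be the norm of $L^2(\mu)$.

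**Lemma 9.** *Suppose $|\eta|,|\eta'|\le\kappa<1$ wherever $\eta\ne\eta'$, and let $\sigma\ge\sqrt n\,\|\eta-\eta'\|/(1-\kappa)$. Then for all $z>0$,*

$$P_\eta\Big(\ln\frac{dP_\eta}{dP_{\eta'}}>\frac{\sigma^2}2+z\sigma\Big)\le\frac1{z^2}.$$

*Proof.* One observation contributes $\ln(1+Y\eta(X))-\ln(1+Y\eta'(X))$. Its absolute value is at most $|\eta(X)-\eta'(X)|/(1-\kappa)$, so the sum has variance at most $\sigma^2$.

Given $X$, the mean of the contribution is a Kullback–Leibler divergence. As a function of $u=\eta(X)$, this divergence and its derivative vanish at $u=\eta'(X)$, and its second derivative is $1/(1-u^2)\le(1-\kappa)^{-2}$. So the sum has mean at most $\sigma^2/2$. Apply Chebyshev's inequality. ∎

We also use Le Cam's inequality [T09, Section 2.4]: for any distributions $P,Q$ and any event $E$,

$$P^n(E)+Q^n(E^c)\ge\frac12\Big(\int\sqrt{dP\,dQ}\Big)^{2n}. \tag{7}$$

A classifier's random seed can be appended to the sample without affecting (7) or any likelihood ratio.

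### A.2 Proof of Theorem 1

Take $q$ from (5), and write $W(\theta)=W^{+1}_{N(q)}(\theta)$. By Lemma 7, it suffices to show that $\int W\pi\ge e^\ell$ with probability at least $1-e^{-\ell}$. Set

$$h=\ell+\ln\ln\frac7\gamma,\qquad b=(\sqrt h+2)^2,\qquad\lambda=\sqrt{\ell/b},\qquad\alpha=\frac1{1+\lambda}.$$

Then $b\ge9$ and $1/2\le\alpha<1$. The hypothesis gives $nq\gamma^2/2\ge(\sqrt b+\sqrt\ell)^2$.

*One stake does well.* Let $H=\frac12\big((1+\gamma)^\alpha+(1-\gamma)^\alpha\big)\le1$, and define $\theta_*\in(0,1]$ by

$$1\pm\theta_*=(1\pm\gamma)^\alpha/H.$$

The odd terms of the binomial series of $(1+\gamma)^\alpha$ are positive, so $\theta_*\ge\alpha\gamma\ge\gamma/2$.

Since $1-\alpha\lambda=\alpha$, a label $Y$ of mean $\gamma$ satisfies

$$\mathbb E(1+\theta_*Y)^{-\lambda}=H^{\lambda}\cdot H=H^{1/\alpha}.$$

This includes the case $\gamma=1$, where $Y=1$ almost surely. A larger mean only decreases the expectation. Each training point has $U\le q$ with probability $q$, and its label then has conditional mean at least $\gamma$. By independence and Lemma 8,

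$$\mathbb E\,W(\theta_*)^{-\lambda}\le(1-q+qH^{1/\alpha})^n\le e^{-(1-\alpha)nq\gamma^2/2}\le e^{-\sqrt\ell(\sqrt b+\sqrt\ell)}.$$

The last step uses $1-\alpha=\sqrt\ell/(\sqrt b+\sqrt\ell)$. As $\lambda b=\sqrt{\ell b}$, Markov's inequality gives $\Pr(W(\theta_*)<e^b)\le e^{-\ell}$.

*The mixture does well.* Suppose $W(\theta_*)\ge e^b$. The function $\ln W$ is concave and vanishes at $0$, so $W\ge e^{b-1}$ on the interval $[(1-1/b)\theta_*,\theta_*]$.

On this interval $\theta\ge4\gamma/9$. Hence $\ln(e/\theta)\le\ln(7/\gamma)$ and $1+\ln\ln(e/\theta)\le h$. The interval therefore has $\pi$-mass at least $1/(bh^2\ln(7/\gamma))$. With $z=\sqrt h$,

$$\ln\int W\pi\ \ge\ b-1-\ln b-2\ln h-(h-\ell)\ =\ \ell+4z+3-2\ln(z+2)-4\ln z\ \ge\ \ell,$$

because $\ln t\le t/2$ for all $t>0$. This proves the first statement.

For the second, choose a salient pair with $p\gamma^2$ close enough to $\mathrm{adv}(x)$, and use $\gamma\ge p\gamma^2$. ∎

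### A.3 Proof of Theorem 2

By (4) and (5), there are $q_j\ge0$, for $j\in I$, such that $F\ge0$ on $[0,q_j]$ and

$$F(q_j)\ge2^{-j}q_j=4\theta_jq_j,\qquad n\sum_{j\in I}4^{-j}q_j\ge72(\ell+c(I)).$$

Here we take $q_j=0$ if $p_x(2^{-j})=0$. Let $q=\max_jq_j$. By Lemma 7, it suffices to show that $+1$ passes the pooled test at $N(q)$ with probability at least $1-e^{-\ell}$.

For one observation, put

$$w=\sum_{j\in I}\theta_j\mathbf 1(U\le q_j),\qquad v=\sum_{j\in I}\theta_j^2\mathbf 1(U\le q_j),\qquad\xi=wY-\tfrac32v.$$

Taking $i=N(q_j)$ in the definition of $Z_j^{+1}$ shows that

$$\sum_{j\in I}Z_j^{+1}(N(q))\ge\xi_1+\dots+\xi_n,$$

where the $\xi_i$ are independent copies of $\xi$.

We have $\mathbb E[wY]=\sum_j\theta_jF(q_j)\ge4\,\mathbb Ev$, so $\mathbb E\xi\ge\frac52\mathbb Ev$. Also $w\le1/4$ and $v\le w/8$, so $|\xi|\le\frac{19}{16}w\le1$. By (6), $\xi^2\le\frac92v$. Using $e^z\le1+z+z^2$ for $|z|\le1$,

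$$\mathbb Ee^{-\xi/4}\le1-\tfrac58\mathbb Ev+\tfrac9{32}\mathbb Ev\le e^{-\mathbb Ev/3}.$$

Moreover $n\,\mathbb Ev/3=\frac n{48}\sum_j4^{-j}q_j\ge\frac32(\ell+c(I))$. Thus

$$\Pr\Big(\sum_i\xi_i<2\ell+4c(I)\Big)\le\exp\Big(\frac\ell2+c(I)-\frac{n\,\mathbb Ev}3\Big)\le e^{-\ell}.$$

This proves the first statement.

For the second, let $t=\mathrm{tadv}(x)$, $J=\lceil\log_4(2/t)\rceil$ and $I=\{1,\dots,J\}$. Since $p_x$ is nonincreasing and at most $1$,

$$t\le4^{-J}+3\sum_{j\le J}4^{-j}p_x(2^{-j}).$$

So the sum in (4) is at least $t/6$. Also $\ell+c(I)=\ell+J\ln5<4(\ell+\ln(1/t))$. Hence (4) holds with $C=6\cdot72\cdot4$. ∎

### A.4 Proof of Proposition 3

Let $T$ be the position of the $(k+1)$st neighbor of $0$, with $T=1$ if $k=n$. Then $\Pr(T\ge4a)\ge(1-4a)^n\ge e^{-8na}$. Markov's inequality for the number of points below $k/(2n)$ gives $\Pr(T\ge k/(2n))\ge1/2$. One of these two events contains the other, so both hold with probability at least $\frac12e^{-8na}$.

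Given such a $T$, the $k$ votes, listed in random order, are independent with mean $\beta=\sqrt{a/T}$. Here $\beta\le1/2$ and $k\beta^2\le2na$. Majority vote has the same error probability under the means $\beta$ and $-\beta$. By (7), this probability is at least

$$\tfrac14(1-\beta^2)^k\ge\tfrac14e^{-2k\beta^2}\ge\tfrac14e^{-4na}.$$

Multiplying the two bounds proves the claim. ∎

### A.5 Proof of Theorem 4

The upper bound follows from Theorem 1. For the lower bound, fix a classifier with the required guarantee, and let $E$ be the event that it outputs $-1$ at $0$.

*The hypotheses.* Put $L=\ln(1/a)$, $K=\lceil L\rceil$ and $M=\lfloor L/(2\ln K)\rfloor$. For $1\le j\le M$, define

$$A_j=(K^{-j-1},K^{-j}],\qquad\gamma_j=\frac K{K-1}\sqrt{aK^j}\le\kappa:=2a^{1/4}.$$

Let $\eta_0=\mathbf 1_{(1/2,1]}$ and $\eta_{j,t}=\eta_0-t\gamma_j\mathbf 1_{A_j}$ for $0\le t\le1$. Write $P_0$ and $P_{j,t}$ for the corresponding laws of the sample.

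Replace the zero values of $\eta_0$ by a small $\epsilon>0$. Then $0$ is $(1,1/2)$-salient with Bayes label $+1$. Likewise, replace the zero values of $\eta_{j,1}$ by $-\epsilon$. Then $0$ is $(K^{-j},\sqrt{aK^j})$-salient with Bayes label $-1$. In both cases $\mathrm{adv}(0)\ge a$. Letting $\epsilon\to0$ with $n$ fixed gives

$$P_0(E)\le\delta,\qquad P_{j,1}(E^c)\le\delta.$$

Set

$$\sigma=\frac{\sqrt{naK/(K-1)}}{1-\kappa},\qquad u=\ln\frac1{4\delta},\qquad\sigma_1=\min\{\sigma,(\sqrt{2u}-2)_+\},\qquad\sigma_0=\sigma-\sigma_1,$$

and let $Q_j=P_{j,\sigma_0/\sigma}$. Since $\|\gamma_j\mathbf 1_{A_j}\|^2=aK/(K-1)$, Lemma 9 applies to the pair $(Q_j,P_{j,1})$ with parameter $\sigma_1$, and to $(Q_j,P_0)$ with parameter $\sigma_0$.

*Comparing $Q_j$ with $P_{j,1}$.* We claim that $Q_j(E)\ge1/2$. If $\sigma_1=0$, then $Q_j=P_{j,1}$ and this is immediate. Otherwise $\sigma_1^2/2+2\sigma_1\le u$, and Lemma 9 with $z=2$ gives

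$$Q_j(E^c)\le\tfrac14+e^uP_{j,1}(E^c)\le\tfrac12.$$

*Comparing the $Q_j$ with $P_0$.* Let $\Lambda_j=dQ_j/dP_0$ and $v=\sigma_0^2/2+3\sigma_0$, and put

$$\tilde\Lambda=\frac1M\sum_j\Lambda_j\mathbf 1(\Lambda_j\le e^v).$$

Work under $P_0$ and condition on the unlabeled sample. The $\Lambda_j$ are then independent with mean $1$, because the $A_j$ are disjoint. So $\tilde\Lambda$ has conditional mean at most $1$ and conditional variance at most $e^v/M$. Lemma 9 with $z=3$, followed by the Cauchy–Schwarz inequality, gives

$$\frac12\le\frac1M\sum_jQ_j(E)\le\frac19+\mathbb E_0[\tilde\Lambda\mathbf 1_E]\le\frac19+\delta+\sqrt{\delta e^v/M}.$$

Since $\delta\le1/4$, it follows that $v\ge\ln(M/(64\delta))$.

For $M>16$ this forces $\sigma_0>0$, and hence $\sigma_1=(\sqrt{2u}-2)_+$. Using $v\le(\sigma_0+3)^2/2$, we obtain

$$\sigma\ \ge\ \sqrt{2\ln\frac M{64\delta}}+\sqrt{2\ln\frac1{4\delta}}-5.$$

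Finally, $\sigma=(1+o(1))\sqrt{na}$ and $\ln M=(1+o(1))\ln\ln(1/a)\to\infty$. Neither error term depends on $\delta$, so (2) follows. ∎

### A.6 Proof of Theorem 5

Part 1 follows by integrating Theorem 1 over the query. For part 2, all asymptotics are as $a\to0$, uniformly in $n$ and the classifier. Set

$$L=\ln\frac1a,\quad r=\lceil\ln L\rceil,\quad m=\lfloor L/r^4\rfloor,\quad M=mr^2,\quad K=M^4,\quad\rho=\frac1{mr}.$$

Note that $\ln m\sim\ln\ln(1/a)$.

*The space.* Build a tree whose root is *regular* and has mass $1$. Each regular node of depth less than $M$ has one child that is a leaf, called a *reservoir*, which receives a fraction $M^{-2}$ of its mass. The remaining mass is divided equally among $K$ regular children. A regular node of depth $j$ thus has mass $p_j=((1-M^{-2})/K)^j$.

The points of the space are the leaves. Two distinct leaves are at distance $2^{-j}$, where $j$ is the depth of their last common ancestor. Identify each node with its set of leaves. The balls around a leaf are then exactly the nodes on its path from the root.

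*The biases.* Let $a'=(1+\epsilon/4)a$ and $\gamma_j=\sqrt{a'/p_j}$. For a regular node $v$ of depth $j\ge1$, with sibling reservoir $R_v$, define

$$\psi_v=\gamma_j\Big(\mathbf 1_v-\frac{\mu(v)}{\mu(R_v)}\mathbf 1_{R_v}\Big).$$

This function is supported in the parent of $v$ and has integral zero. Since $\mu(v)/\mu(R_v)\le M^{-2}$, we have $\|\psi_v\|^2\le(1+M^{-2})a'$.

Let $\eta=\sum_v\xi_v\psi_v$. The *marks* $\xi_v$ are independent, equal to each of $\pm1$ with probability $\rho/2$, and zero otherwise. Because $\ln(1/p_M)\le M\ln(2K)=o(L)$, every choice of marks satisfies

$$|\eta|\le(M+KM^{-2})\gamma_M=a^{1/2-o(1)}\le\kappa:=a^{1/3}.$$

*Most points have advantage at least $a$.* The reservoirs have total mass at most $1/M$. Fix a regular leaf $x$, with path $v_0\supset\dots\supset v_M=\{x\}$. The functions $\psi_v$ of depth greater than $j$ integrate to zero over $v_j$, so

$$\eta(v_j)=\sum_{i=1}^j\xi_{v_i}\gamma_i.$$

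Suppose $v_J$ is the deepest node on the path with a nonzero mark. Since $\gamma_{i-1}\le\gamma_i/\sqrt K$, the balls $v_J,\dots,v_M$ all have the same bias $(1+o(1))\xi_{v_J}\gamma_J$. Hence

$$g^*(x)=\xi_{v_J},\qquad\mathrm{adv}(x)\ge(1-o(1))a'\ge a.$$

Divide the depths $1,\dots,M$ into blocks of $m$ consecutive depths. Let $G_x$ be the event that the path has a nonzero mark, and that the deepest block containing one contains exactly one. Conditioning on the deepest nonzero mark shows that

$$\Pr(G_x^c)\le(1-\rho)^M+m\rho\le e^{-r}+1/r=o(1).$$

In particular, $\mathbb E\,\mu(\{\mathrm{adv}<a\})=o(1)$.

*The label of $x$ is hidden.* Condition on $G_x$, on the identity of that block, and on all marks except the $m$ path marks in the block. Then

$$\eta=\eta_0+s\,\psi_{v_J},$$

where $\eta_0$ is fixed with $|\eta_0|\le\kappa$, the depth $J$ is uniform in the block, and $s=g^*(x)$ is an independent uniform sign.

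Fix $s$. For $j$ in the block, let $P_j=P_{\eta_0+s\psi_{v_j}}$ and $\Lambda_j=dP_j/dP_{\eta_0}$. Write $\mathbb E_0$ for expectation under $P_{\eta_0}$. Summing over the two labels gives

$$\mathbb E_0[\Lambda_i\Lambda_j]=\Big(1+\int\frac{\psi_{v_i}\psi_{v_j}}{1-\eta_0^2}\,d\mu\Big)^n.$$

If $i<j$, then $\psi_{v_i}$ is constant on the support of $\psi_{v_j}$, so $\int\psi_{v_i}\psi_{v_j}\,d\mu=0$. The integral in the display is therefore at most $2\kappa^2\|\psi_{v_i}\|\|\psi_{v_j}\|=O(\kappa^2a)$. Since $n\kappa^2a\to0$, we get $\mathbb E_0[\Lambda_i\Lambda_j]\le1+o(1)$.

For small $a$, the bound on $n$ gives

$$n\|\psi_{v_j}\|^2/(1-\kappa)^2\le(2-\epsilon/2)\ln m.$$

By Lemma 9, $P_j(\Lambda_j>m^{1-\epsilon/8})=o(1)$. Define

$$\bar\Lambda=\frac1m\sum_j\Lambda_j,\qquad\tilde\Lambda=\frac1m\sum_j\Lambda_j\mathbf 1(\Lambda_j\le m^{1-\epsilon/8}).$$

Then $\mathbb E_0\tilde\Lambda=1-o(1)$ and $\mathbb E_0\tilde\Lambda^2\le m^{-\epsilon/8}+1+o(1)$, so $\mathbb E_0|\tilde\Lambda-1|=o(1)$. Also $\mathbb E_0|\bar\Lambda-\tilde\Lambda|=1-\mathbb E_0\tilde\Lambda=o(1)$.

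Thus, for either value of $s$, the conditional law of the sample is within $o(1)$ of $P_{\eta_0}$ in total variation. Any classifier therefore misses $s$ with conditional probability at least $\frac12-o(1)$.

These estimates are uniform in $x$ and in the conditioning. Averaging shows that $\mathrm{err}_a(g)$ has mean at least $\frac12-o(1)$ over the marks. By Markov's inequality, the marks for which $\mu(\{\mathrm{adv}<a\})>\epsilon$ have probability $o(1)$. So some choice of marks satisfies both conclusions. ∎

### A.7 Proof of Theorem 6

Every distribution in (a) or (b) has $\mathrm{tadv}(x)\ge t_B/2$, so the upper bound follows from Theorem 2.

For the lower bound, assume $\eta(x)>0$. Let $P'$ be obtained from $P$ by setting all labels outside $B$ to $-1$. It belongs to (a). Expectations without a subscript are under $P'$, and $D=d(x,X)$. Define

$$\phi(r)=\sup\{\eta(B(x,t)):r\le t\le R,\ \mu(B(x,t))>0\}\quad\text{for }r\le R,$$

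and $\phi(r)=0$ for $r>R$. This function is nonincreasing, with values in $[0,1]$.

For $\gamma>0$, the set $\{\phi(D)>\gamma\}$ is the union of the nested balls $B(x,t)$, $t\le R$, whose bias exceeds $\gamma$. If such a ball has mass $p$, then $p\le\mu(B)$ and $x$ is $(p,\gamma)$-salient. Consequently

$$\mathbb E\,\phi(D)^2=\int_0^12\gamma\Pr(\phi(D)>\gamma)\,d\gamma\le t_B,\qquad\mathbb E[\phi(D)Y]=\int_0^1\mathbb E[Y;\phi(D)>\gamma]\,d\gamma\ge0.$$

Define a distribution $Q$ by

$$dQ=\frac{1-\phi(D)Y}{\zeta}\,dP',\qquad\zeta=1-\mathbb E[\phi(D)Y].$$

Since $\phi(D)$ vanishes outside $B$, we have $1/2\le\mu(B^c)\le\zeta\le1$.

*$Q$ is a limit of distributions in (b).* For $r\le R$ with $\mu(B(x,r))>0$,

$$\zeta\,\mathbb E_Q[Y;D\le r]=\mathbb E[Y-\phi(D);D\le r]\le\mu(B(x,r))\big(\eta(B(x,r))-\phi(r)\big)\le0.$$

All labels outside $B$ are $-1$. So $\mathbb E_Q[Y;D\le r]\le0$ for every $r$, and $\mathbb E_QY\le-\mu(B^c)/\zeta\le-1/2$.

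Mix $Q$ with a point mass of weight $\epsilon>0$ at $(x,-1)$. Under the mixture, $x$ and all balls around it have negative bias, and the whole space has bias at most $-1/2$. So $x$ is $(1,1/2)$-salient with Bayes label $-1$, and the mixture belongs to (b).

Let $E$ be the event that the classifier outputs $-1$. Letting $\epsilon\to0$, we obtain $Q^n(E^c)\le\delta$. By (a), also $(P')^n(E)\le\delta$.

*$Q$ is close to $P'$.* For $|z|\le1$ we have $\sqrt{1-z}\ge1-z/2-z^2/2$. Since $(1+\zeta)/2\ge\sqrt\zeta$ and $t_B\le1/2$,

$$\int\sqrt{dP'\,dQ}\ \ge\ \frac{(1+\zeta)/2-t_B/2}{\sqrt\zeta}\ \ge\ 1-\frac{t_B}{\sqrt2}\ \ge\ e^{-t_B}.$$

Now (7) gives $2\delta\ge\frac12e^{-2nt_B}$, which is the lower bound. ∎

## Appendix B. A maximal inequality under an averaged sign condition

### B.1 Formal statement

Let $(U_i,Y_i)$, $i\le n$, be independent copies of a pair with $U$ uniform on $[0,1]$ and $Y\in\{\pm1\}$. Put $f(u)=\mathbb E(Y\mid U=u)$ and $F(u)=\int_0^uf$. Sort the pairs so that $U_{(1)}<\dots<U_{(n)}$. Let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ sorted pairs, and let $N(q)=|\{i:U_i\le q\}|$.

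Ville's inequality [V39] says that a nonnegative supermartingale starting at $1$ ever reaches a level $T>0$ with probability at most $1/T$. If $f\ge0$, it applies to the wealth of anyone who bets on the label $-1$.

The weaker condition $F\ge0$ does not protect against every bettor. Let $f=1$ on $[0,1/2]$ and $f=-1$ elsewhere. A bettor who waits until the midpoint has passed, and then stakes everything, doubles in every remaining round. This strategy raises its stake, and that is the only thing we need to forbid.

**Theorem 10.** *Suppose $F\ge0$ on $[0,q]$. Let $1\ge w_1\ge\dots\ge w_n\ge0$, where $w_i$ is $\mathcal F_{i-1}$-measurable, and put*

$$W_k=\prod_{i\le k}(1-w_iY_{(i)}).$$

*There is a nonnegative supermartingale $(M_k)$ with $M_0=1$ and $M_k\ge W_k$ for all $k\le N(q)$. Hence, for all $T>0$,*

$$\Pr\Big(\max_{k\le N(q)}W_k\ge T\Big)\le\frac1T.$$

*The same bound holds for the mixture $\int\prod_{i\le k}(1-\theta Y_{(i)})\,\pi(d\theta)$, for any probability measure $\pi$ on $[0,1]$.*

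### B.2 Proof of Theorem 10

Set $U_{(0)}=0$. For $0\le k<n$, define the $\mathcal F_k$-measurable function

$$H_k(u)=1-u+\sum_{i=1}^k(w_i-w_{i+1})F(U_{(i)})+w_{k+1}F(u).$$

It has three properties.

1. $H_k$ is absolutely continuous, with $H_k'(u)=-(1-w_{k+1}f(u))$ almost everywhere.
2. $H_0(0)=1$, and $H_k(U_{(k)})=H_{k-1}(U_{(k)})$ for $k\ge1$.
3. If $U_{(k)}\le u\le q$, then $H_k(u)\ge1-u$. This is where we use that the stakes are nonincreasing and that $F\ge0$.

Let $M_0=1$. For $k\ge1$, let $M_k=0$ if $U_{(k)}>q$, and otherwise let

$$M_k=W_k\left(\frac{H_{k-1}(U_{(k)})}{1-U_{(k)}}\right)^{n-k}.$$

By property 3, $M_k\ge W_k$ for $k\le N(q)$.

Fix $k<n$, and write $m=n-k$ and $u_0=U_{(k)}$. If $u_0>q$, then $M_{k+1}=M_k=0$. Suppose $u_0\le q$. Given $\mathcal F_k$, the remaining $m$ pairs are distributed as a sorted independent sample conditioned on $U>u_0$. So $U_{(k+1)}$ has density $m(1-u)^{m-1}/(1-u_0)^m$ on $(u_0,1)$, and given $U_{(k+1)}=u$ its label has mean $f(u)$. Therefore

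$$\begin{aligned}
\mathbb E[M_{k+1}\mid\mathcal F_k]
&=\frac{W_k}{(1-u_0)^m}\int_{u_0}^q m\,\big(1-w_{k+1}f(u)\big)\,H_k(u)^{m-1}\,du\\
&=W_k\,\frac{H_k(u_0)^m-H_k(q)^m}{(1-u_0)^m}\ \le\ M_k.
\end{aligned}$$

The second equality is property 1. The inequality uses $H_k(q)\ge0$ and property 2. So $(M_k)$ is a nonnegative supermartingale, and Ville's inequality gives the bound.

For a mixture, let $M_k(\theta)$ be this supermartingale for the constant stake $\theta$. It is jointly measurable in $\theta$ and the sample. By Tonelli's theorem, $\int M_k(\theta)\,\pi(d\theta)$ is a nonnegative supermartingale starting at $1$. It dominates the mixture for $k\le N(q)$, and Ville's inequality applies again. ∎
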